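# A Short Proof of the Equivalence of Monoidal Cut Strengthening and Generalized Mixed-Integer Rounding for Two-Term Disjunctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fischer and Pfetsch showed that monoidal cuts for two-term disjunctions are equivalent to generalized mixed-integer rounding (GMIR) inequalities. This article gives a short, self-contained proof of both directions from one elementary identity. For a two-term disjunction in nonnegative variables, with positive right hand sides and known bounds on the violation of its terms, the monoidal cut is the GMIR inequality of the big-M formulation. Conversely, every GMIR inequality is such a monoidal cut once an integer variable fixed to one is adjoined. The identity also yields the validity of both classes and, for disjunctions modeled within a given polyhedron, the equality of their elementary closures.

## 1 Introduction

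Let $V$ be a finite set, partitioned into $I$ and $J$. We consider problems whose feasible points satisfy

$$d_1^\top x \ge d_{10} \ \vee\ d_2^\top x \ge d_{20}, \qquad x \in \mathbb{Z}_+^I \times \mathbb{R}_+^J, \tag{1}$$

where $d_j = (d_{j\nu})_{\nu \in V} \in \mathbb{R}^V$ and $d_{j0} > 0$ for $j = 1, 2$.

If the violation of each term is bounded, the monoidal cut strengthening of Balas and Jeroslow [1] turns (1) into a cutting plane that exploits integrality. Fischer and Pfetsch [5] introduced generalized mixed-integer rounding (GMIR) inequalities, which sharpen inequalities of Nemhauser and Wolsey [7]. Their main result states that the monoidal cut of (1) is a GMIR inequality [5, Theorem 3.3] and that every GMIR inequality is a monoidal cut [5, Corollary 3.4].

For the first direction, they expand the GMIR inequality of a big-M formulation and match it with a closed formula for the monoidal coefficients quoted from [1]. The matching requires two case distinctions: one on the order of two fractional parts, and one on whether a breakpoint is integral. For the second direction, they pass through mixed-integer rounding (MIR) and Gomory mixed-integer (GMI) cuts, using results of Cornuéjols and Li [3] and of [1]. They also mention, without details, a referee's observation that the first direction can be proved with split cuts. The link between split cuts and MIR inequalities is itself a theorem of Nemhauser and Wolsey [8].

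In this article, we leave the monoidal coefficients as optimization problems and remove the rounding from the GMIR inequality instead. Both cuts then become the same formula, so that no coefficient of $x$ has to be matched. The two case distinctions disappear, the converse follows by substitution, and no intermediate class of cuts is needed. None of the proofs relies on a cited result.

The ingredients have the following origins. The big-M formulation and its scaling are those of [5]. Our identity, Lemma 3.1, is an affine variant of the known description of GMI coefficients as minima over integer shifts, see [1], Dey and Wolsey [4], and Basu and Molinaro [2]. Its proof is the monotonicity argument that also underlies the closed formula of [1]. The validity argument in Remark 3.4 is the usual integer shift of a disjunction, see [1] and Kazachkov and Balas [6]. Our contribution is the observation that this identity, applied to the GMIR inequality before any data are inserted, gives the whole equivalence.

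Section 2 recalls the monoidal cut and normalizes it. Section 3 proves the identity and both directions of the equivalence. Section 4 draws the consequence for elementary closures. Throughout, we identify inequalities that differ only by scaling.

## 2 Monoidal Cuts for Two Terms

Suppose that $u_1, u_2 > 0$ satisfy $d_{j0} - d_j^\top x \le u_j$ for all feasible $x$, and let $M := \{m \in \mathbb{Z}^2 : m_1 + m_2 \ge 0\}$. The *monoidal cut* of (1) is $\overline{\delta}^\top x \ge 1$, where

$$\overline{\delta}_\nu := \min_{m \in M}\, \max_{j=1,2} \frac{d_{j\nu} + u_j m_j}{d_{j0}} \quad (\nu \in I), \qquad \overline{\delta}_\nu := \max_{j=1,2} \frac{d_{j\nu}}{d_{j0}} \quad (\nu \in J). \tag{2}$$

Multiplying $(d_j, d_{j0}, u_j)$ by a positive number changes neither (1) nor (2). Using the factor $d_0/d_{j0}$ with $d_0 := (u_1/d_{10} + u_2/d_{20})^{-1}$, we may therefore assume that

$$d_{10} = d_{20} = d_0, \qquad u_1 + u_2 = 1. \tag{3}$$

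Lowering $m_1$ to $-m_2$ does not increase the maximum in (2), so only the vectors $m = (-\ell, \ell)$ with $\ell \in \mathbb{Z}$ matter. For $g \in [0,1)$ and $a, b \in \mathbb{R}$, define

$$F_g(a,b) := \max_{\ell \in \mathbb{Z}}\, \min\{a + (1-g)\,\ell,\ b - g\,\ell\}. \tag{4}$$

Multiplied by $-d_0$, the monoidal cut then reads

$$\sum_{\nu \in I} F_{u_2}(-d_{1\nu}, -d_{2\nu})\, x_\nu + \sum_{\nu \in J} \min\{-d_{1\nu}, -d_{2\nu}\}\, x_\nu \le -d_0. \tag{5}$$

The *big-M formulation* of the disjunction consists of the two inequalities

$$-d_1^\top x + u_1 z \le u_1 - d_0, \qquad -d_2^\top x - u_2 z \le -d_0 \tag{6}$$

with an additional binary variable $z$. A feasible point satisfies (6) with $z = 1$ if the first term of (1) holds, and with $z = 0$ if the second does.

## 3 Equivalence to Generalized Mixed-Integer Rounding

Consider a set given by two *base inequalities* with real data,

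$$S := \{x \in \mathbb{Z}_+^I \times \mathbb{R}_+^J : (\alpha^1)^\top x \le \beta^1,\ (\alpha^2)^\top x \le \beta^2\}.$$

Let $\Delta_0 := \beta^2 - \beta^1$ and $\Delta_\nu := \alpha^2_\nu - \alpha^1_\nu$ for $\nu \in V$. Denote their fractional parts by $g_0$ and $g_\nu$, and write $\lambda^+ := \max\{0, \lambda\}$. The *GMIR inequality* of [5] is

$$\sum_{\nu \in I} \Bigl( \lfloor \Delta_\nu \rfloor + \frac{(g_\nu - g_0)^+}{1 - g_0} \Bigr) x_\nu + \frac{1}{1 - g_0} \Bigl( \sum_{\nu \in I} \alpha^1_\nu x_\nu + \sum_{\nu \in J} \min\{\alpha^1_\nu, \alpha^2_\nu\}\, x_\nu - \beta^1 \Bigr) \le \lfloor \Delta_0 \rfloor. \tag{7}$$

The following identity connects (7) with (4).

**Lemma 3.1.** *Let $g \in [0,1)$, $a, b \in \mathbb{R}$, and $t := b - a$. Then the maximum in* (4) *is attained, and*

$$F_g(a,b) = a + (1-g)\lfloor t \rfloor + (t - \lfloor t \rfloor - g)^+.$$

*Proof.* The first entry of the minimum in (4) minus the second is $\ell - t$. For $\ell \le \lfloor t \rfloor$, the minimum is thus the first entry, which increases with $\ell$. For $\ell \ge \lfloor t \rfloor + 1$, it is the second, which does not increase. Hence $F_g(a,b)$ is the larger of $a + (1-g)\lfloor t \rfloor$ and $b - g(\lfloor t \rfloor + 1)$. The latter minus the former is $t - \lfloor t \rfloor - g$. □

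By the lemma, (7) multiplied by $1 - g_0$ is

$$\sum_{\nu \in I} F_{g_0}(\alpha^1_\nu, \alpha^2_\nu)\, x_\nu + \sum_{\nu \in J} \min\{\alpha^1_\nu, \alpha^2_\nu\}\, x_\nu \le \rho, \tag{8}$$

where $\rho := \beta^1 + (1-g_0)\lfloor \Delta_0 \rfloor = F_{g_0}(\beta^1, \beta^2)$. The main theorem can now be read off from (5) and (8).

**Theorem 3.2** (Fischer and Pfetsch [5])**.** *The monoidal cut of* (1) *with bounds $u_1, u_2 > 0$ is a GMIR inequality, namely that of the big-M formulation* (6) *under the scaling* (3)*.*

*Proof.* For the base inequalities (6), we have $\Delta_0 = -u_1 \in (-1, 0)$. Hence $g_0 = u_2$ and $\rho = (u_1 - d_0) - u_1 = -d_0$. By Lemma 3.1 with $t = -1$, the coefficient of $z$ in (8) is $F_{u_2}(u_1, -u_2) = u_1 - u_1 = 0$. Thus (8) is (5). □

The converse needs additional variables, because a monoidal cut always cuts off the origin and a GMIR inequality need not. One constant variable suffices.

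**Corollary 3.3** (Fischer and Pfetsch [5])**.** *Every GMIR inequality is a monoidal cut. More precisely, after adjoining to $S$ an integer variable $y$ fixed to $1$, there are a valid disjunction* (1) *and valid bounds $u_1, u_2 > 0$ whose monoidal cut becomes* (7) *on substituting $y = 1$.*

*Proof.* Write (8) as $c^\top x \le \rho$. If $g_0 > 0$, take the disjunction

$$(\beta^1 + 1)\, y - (\alpha^1)^\top x \ge 1 \quad \vee \quad (\beta^2 + 1 - g_0)\, y - (\alpha^2)^\top x \ge 1.$$

On $S \times \{1\}$, the left hand sides are at least $1$ and $1 - g_0$, respectively. So the disjunction is valid, $u_1 = 1 - g_0$ and $u_2 = g_0$ are valid bounds, and (3) holds with $d_0 = 1$. In (5), the coefficient vector of $x$ is $c$. By Lemma 3.1 with $t = -\lfloor \Delta_0 \rfloor$, the coefficient of $y$ is

$$F_{g_0}(-\beta^1 - 1,\ -\beta^2 - 1 + g_0) = -\beta^1 - 1 - (1 - g_0)\lfloor \Delta_0 \rfloor = -\rho - 1.$$

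Thus (5) reads $c^\top x - (\rho + 1)\, y \le -1$, which is $c^\top x \le \rho$ for $y = 1$.

If $g_0 = 0$, then $F_0(a,b) = b$ gives $c \le \alpha^2$ and $\rho = \beta^2$. In this case, (8) already follows from $x \ge 0$ and the second base inequality. Since $F_g(a,a) = a$, it is the monoidal cut obtained by taking $(\rho + 1)\, y - c^\top x \ge 1$ as both terms and $u_1 = u_2 = \tfrac12$. □

This completes the proof of the equivalence. The next two remarks are not needed for it.

**Remark 3.4** (Validity)**.** Let $x \in S$. For $\nu \in I$, let $\ell_\nu$ attain the maximum in $F_{g_0}(\alpha^1_\nu, \alpha^2_\nu)$, and set $w := \sum_{\nu \in I} \ell_\nu x_\nu \in \mathbb{Z}$. Since $x \ge 0$, the left hand side of (8) is at most

$$\min\{\beta^1 + (1 - g_0)\, w,\ \beta^2 - g_0\, w\} \le F_{g_0}(\beta^1, \beta^2) = \rho.$$

Hence GMIR inequalities are valid, and by Theorem 3.2 so are the monoidal cuts of (1).

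**Remark 3.5** (Slack variables)**.** The converse in [5] ends at a GMI cut written in monoidal form. This version also follows directly from (8). Let $g_0 > 0$, and write the base inequalities as $(\alpha^j)^\top x + s_j = \beta^j$ with $s_j \ge 0$. Subtract from (8) these two equations with weights $g_0$ and $1 - g_0$, respectively, and divide by $-g_0(1 - g_0)$. By (4), the result is

$$\sum_{\nu \in I} \min_{\ell \in \mathbb{Z}} \max\Bigl\{ \frac{\Delta_\nu - \ell}{g_0}, \frac{\ell - \Delta_\nu}{1 - g_0} \Bigr\} x_\nu + \sum_{\nu \in J} \max\Bigl\{ \frac{\Delta_\nu}{g_0}, \frac{-\Delta_\nu}{1 - g_0} \Bigr\} x_\nu + \frac{s_1}{1 - g_0} + \frac{s_2}{g_0} \ge 1.$$

This is formula (2) with $u_1 = u_2 = 1$ for the disjunction

$$L \ge g_0 \ \vee\ -L \ge 1 - g_0, \qquad L := \sum_{\nu \in V} \Delta_\nu x_\nu + s_2 - s_1,$$

which holds because $L - g_0 = \lfloor \Delta_0 \rfloor$ is an integer. Here the numbers $u_j = 1$ need not bound the violation of the terms, whereas those of Corollary 3.3 always do.

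## 4 Elementary Closures

Fischer and Pfetsch also express their result as an equality of elementary closures. To make this precise, one has to say which disjunctions are admitted, since any valid inequality could serve as both terms. We admit those that are modeled within a given polyhedron $P \subseteq \mathbb{R}_+^V$.

A *GMIR inequality of $P$* is one whose base inequalities are valid for $P$. A *monoidal cut of $P$* is an inequality (5), with $u_1, u_2 > 0$, $u_1 + u_2 = 1$, and $d_0$ of any sign, such that (6) is valid for $P$ after some substitution

$$z = \pi_0 + \sum_{\nu \in I} \pi_\nu x_\nu, \qquad \pi_0, \pi_\nu \in \mathbb{Z}.$$

A mixed-integer point of $P$ then satisfies $d_1^\top x \ge d_0$ if $z \ge 1$, and $d_2^\top x \ge d_0$ if $z \le 0$. The definition includes the cut of Section 2 whenever the big-M formulation is part of the description of $P$. The *elementary closure* of a class is the set of points of $P$ that satisfy all inequalities of that class.

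**Corollary 4.1.** *With these definitions, the monoidal cuts of $P$ are exactly the GMIR inequalities of $P$ with $g_0 > 0$, and the elementary closures of monoidal cuts and of GMIR inequalities coincide.*

*Proof.* Substituting for $z$ in (6) adds integer multiples of $(u_1, -u_2)$ to the columns of the integer variables and to the right hand side. This changes $\Delta_0$ by an integer, so $g_0 = u_2$ as before. It changes no value of $F_{u_2}$, since it only shifts $\ell$ in (4). By Theorem 3.2, the GMIR inequality of the substituted pair is therefore (5).

Conversely, every pair of base inequalities with $g_0 > 0$ is such a substituted pair. Take $d_j = -\alpha^j$, $u_1 = 1 - g_0$, $u_2 = g_0$, $d_0 = -\rho$, and the constant $z = \lfloor \Delta_0 \rfloor + 1$. The right hand sides of (6) then become

$$\rho - (1 - g_0)\lfloor \Delta_0 \rfloor = \beta^1 \qquad \text{and} \qquad \rho + g_0(\lfloor \Delta_0 \rfloor + 1) = \beta^2.$$

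Finally, GMIR inequalities of $P$ with $g_0 = 0$ hold on all of $P$, as seen in the proof of Corollary 3.3, so they do not affect the closure. □

These arguments use that, for two terms, optimizing over the monoid involves a single integer $\ell$. They do not address the question raised in [5] about disjunctions with more than two terms.
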